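\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}\newcommand{\QQ}{\mathbb Q}\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}\newcommand{\GG}{\mathbb G}\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}\newcommand{\cV}{\mathcal V}\newcommand{\cR}{\mathcal R}
\newcommand{\Sp}{\mathcal S}\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\sH}{\mathsf H}\newcommand{\sd}{\mathsf d}\newcommand{\fm}{\mathfrak m}
\newcommand{\dd}{\,\mathrm d}\newcommand{\ind}{\mathbf 1}
\newcommand{\bu}{\bar u}\newcommand{\hu}{\hat u}\newcommand{\bmu}{\bar\mu}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
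\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}

\title{A Maximum Principle with a Nonlinear Adjoint Equation for
McKean--Vlasov Control with Vanishing Observation Intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the maximum principle of Xiong and Yang for McKean--Vlasov
jump-diffusions observed through counting processes whose intensities may
vanish. For any closed control set, we prove a minimum condition that contains
the optimal continuation cost after an arrival. It covers all actions if the
state noise is uncontrolled or the data have two spatial derivatives. If, in
addition, the control set is bounded, first-order stationarity in a weighted
Ekeland distance is equivalent to this condition for all extensions of the
policy to histories of probability zero. For bounded control sets and
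intensities that vanish only through a state-independent factor, the family of
conditions reduces to a single one, whose multiplier is the unique solution of
a nonlinear adjoint equation. In an example with variance feedback, this
equation gives the exact fee above which inaction is globally optimal, while
the earlier principle accepts inaction at every fee.
\end{abstract}

\section{Introduction}

When an observation intensity vanishes, some histories never occur, and a
policy can be changed on them at no cost. We call each such modification a
\emph{completion} of the policy. Completions share the same cost, but they need
not share the same adjoint processes. This matters most when the intensities
depend on the state distribution. A perturbation then moves the distribution,
the new distribution opens a closed channel, and the response to the resulting
arrivals moves the distribution again. Every round of this feedback is of first
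order.

\citet{XY} study partially observed McKean--Vlasov jump-diffusions with such
intensities, after treating positive intensities without mean-field interaction
in \citet{XY0}. Their Theorem~4.6 assumes a convex control set $U$ and
coefficients differentiable in the control. It states that an optimal control
$\bu$ satisfies
\begin{equation}\label{eq:XY}
\widehat H_u(t)\cdot(w-\bu_t)\ge0,\qquad w\in U,
\end{equation}
where $\widehat H_u$ is the observation-predictable projection of the
Hamiltonian gradient. Their adjoint equations are linear and belong to one
completion. They observe that the cost of activation depends on the completion,
and in an example they optimize it within a specified policy family.

For nonconvex control sets, maximum principles were proved by \citet{Peng} for
diffusions, by \citet{TL} with jumps, and by \citet{BLM} for mean-field
systems. Recent work treats common noise \citep{SS}, controlled jumps by means
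of random fields \citep{RF}, and relaxed controls for partially observed
mean-field systems \citep{RX}. \citet{Bayer} give a principle on the belief
space for observations at discrete times.

Several ideas used below come from earlier work. Pairing an unnormalized filter
with a backward cost field is the method of \citet{Ben}. Treating the motion
between jumps as a deterministic control problem with a post-jump value is
familiar for piecewise deterministic processes \citep{DY}. \citet{HS} show, by
an independent randomization at time zero, that mean-field optima solve a
problem with frozen law. Here the first arrival supplies the randomization, and
the corresponding conclusion can fail before it. Optimal behaviour after null
events is the theme of sequential equilibrium \citep{KW}, and our distance is a
weighted form of that of \citet{Eke}.

In this paper we prove three results for the model of \citet{XY}. First,
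Theorem~\ref{thm:nec} gives a minimum condition over the current action and the
whole policy after the next arrival. It needs neither convexity of $U$ nor
differentiability in the control. With the regularity of \citet{XY}, it covers
the actions that preserve the state noise coefficients. With one more spatial
derivative, it covers all actions. Whenever all actions are covered and the
hypotheses of \eqref{eq:XY} hold, it implies \eqref{eq:XY}.

Second, Theorem~\ref{thm:iff} gives a converse. Let $U$ be bounded and all
actions be covered. Then the condition holds for every completion if and only
if no admissible perturbation lowers the cost to first order in the distance
\eqref{eq:dist}.

Third, let $U$ be bounded and let each intensity be a state-independent gain
times a positive function. Theorem~\ref{thm:nl} shows that the lower envelope
of the conditions over all completions is given by one multiplier. This
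multiplier solves a nonlinear equation, obtained by inserting a Bellman value
into the adjoint system at null arrivals. To our knowledge, this equation and
the converse are new.

Finally, we solve the nonlinear equation in an example with an activation fee
$k$ and feedback strength $\kappa>0$. Inaction satisfies \eqref{eq:XY} for every
$k\ge0$ and every completion. It satisfies the minimum condition with its own
linear adjoint exactly when $k\ge T^3/3$. The nonlinear adjoint gives the
threshold $\sum_{j\ge1}2^j\kappa^{j-1}T^{3j}/(3j)!$, which we show is the
threshold for global optimality.

Section~\ref{sec:model} describes the model and proves a comparison formula for
the frozen problem. Section~\ref{sec:var} expands the cost uniformly over
completions. Section~\ref{sec:smp} contains the three theorems, and
Section~\ref{sec:ex} contains the example.

\section{Model and frozen problem}\label{sec:model}

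\subsection{Preliminaries}

Let $\QQ$ be a reference probability with expectation $\EE$. It carries a
Brownian motion $W$, a Poisson random measure with $\sigma$-finite intensity
$\nu$ on a standard Borel space $E$, and Poisson processes $Y_1,\dots,Y_n$ of
rate $c\ge1$, all independent. We write $\widetilde N,\widetilde Y_k$ for the
compensated noises. The augmented natural filtrations of all the noises and of
$Y$ are $\mathbb F$ and $\mathbb F^Y$. Put
$\|Z\|_{\Sp^p}^p=\EE\sup_{t\le T}|Z_t|^p$ and
$\mathbb L_p=L^2(\nu)\cap L^p(\nu)$, and let $m_p(\mu)$ be the $p$th moment of
$\mu$.

Let $U\subset\R^m$ be nonempty and closed. The set $\Uad$ consists of the
$U$-valued $\mathbb F^Y$-predictable processes that lie in
$L^p(\mathrm dt\otimes\QQ)$ for all $p<\infty$. For $u\in\Uad$ consider
\begin{equation}\label{eq:sys}
\left\{\begin{aligned}
\mathrm dX_t&=b\dd t+\sigma\dd W_t+\int_E\eta(\zeta)\,\widetilde N(\mathrm d\zeta,\mathrm dt),& X_0&=x_0\in\R^d,\\
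\mathrm dM_t&=M_{t-}\sum_k(\lambda_k/c-1)\dd\widetilde Y_k(t),& M_0&=1,\\
\ip{\mu_t}{\psi}&=\EE[M_t\psi(X_t)],
\end{aligned}\right.
\end{equation}
with coefficients evaluated at $(t,X_{t-},\mu_t,u_t)$. The physical probability
is $\PP^u=M_T\QQ$, and the cost is
\[
J(u)=\EE\Big[M_T\Phi(X_T,\mu_T)+\int_0^TM_tf(t,X_t,\mu_t,u_t)\dd t\Big].
\]
The following two assumptions hold throughout, for a fixed $r\in\{1,2\}$.
Conditions on $\eta$ refer to the norm of $\mathbb L_p$, for each $p\ge2$.

\begin{assumption}\label{ass:lip}
The coefficients are deterministic and Borel. Uniformly in $t$, the maps
$b,\sigma,\eta,\lambda_k$ are Lipschitz and of linear growth on
$\R^d\times(\mathcal P_1,W_1)\times U$. Moreover, $0\le\lambda_k\le c$.
\end{assumption}

\begin{assumption}\label{ass:reg}
Each $\varphi\in\{b,\sigma,\eta,\lambda_k,f,\Phi\}$ has a linear functional
derivative $\varphi_\mu(t,x,\mu,u;y)$ on $\mathcal P_2$, normalized to vanish at
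$y=0$. The derivatives $D_x^l\varphi$ and $D_y^l\varphi_\mu$ exist for
$0\le l\le r$ and have the following properties.
\begin{enumerate}
\item[(i)] For $\varphi\in\{b,\sigma,\eta,\lambda_k\}$ and $l\ge1$, they are
bounded.
\item[(ii)] For $\varphi\in\{f,\Phi\}$, $|D_x^l\varphi|\le C\mathsf A$ and
$|D_y^l\varphi_\mu|\le C\mathsf A(1+|y|^2)$, where
$\mathsf A=1+|x|^2+m_2(\mu)+|u|^2$. The term $|u|^2$ is omitted for $\Phi$.
\item[(iii)] They are uniformly continuous in $(x,\mu,u,y)$, uniformly in $t$,
on each set $\{|x|+m_4(\mu)+|u|+|y|\le K\}$, with the metric $W_2$ for $\mu$.
\end{enumerate}
\end{assumption}

For $r=1$, these conditions follow from Assumptions~2.1--2.3 of \citet{XY},
whose continuity requirement we read as uniform in $t$. We use Lemma~2.4 and
Theorem~2.9 of that paper, whose proofs do not involve convexity of $U$. They
state that \eqref{eq:sys} has a unique solution, that
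$\|X\|_{\Sp^p}\le C_p(1+\|u\|_{L^p})$ for $p\ge2$, and that
\begin{equation}\label{eq:prod}
0\le M_t=e^{nct-\int_0^t\Lambda\dd s}
\prod_k\prod_{s\le t,\ \Delta Y_k(s)=1}\frac{\lambda_k(s)}c\le e^{ncT},
\qquad\Lambda=\sum_k\lambda_k.
\end{equation}
They also give, for $Z=(X,M)$ and controls in a bounded subset of $L^p$,
\begin{equation}\label{eq:stab}
\|Z^u-Z^{u'}\|_{\Sp^p}+\sup_tW_1(\mu_t^u,\mu_t^{u'})\le C\|u-u'\|_{L^p}.
\end{equation}
In \eqref{eq:sys} we may replace the factor $M_{t-}$ by a smooth, compactly
supported function of $M_{t-}$ that is the identity on $[0,e^{ncT}]$. Thus $Z$
solves an equation whose coefficients have bounded derivatives of orders
$1,\dots,r$ in $z=(x,a)$.

\subsection{Histories and completions}

A \emph{history} $h$ is a finite set of arrivals $(t_i,k_i)$ at distinct times,
and $|h|$ is its \emph{level}. Let $h_t$ be the history of $Y$ on $(0,t)$. An
$\mathbb F^Y$-predictable process has the form $u(t,h_t)$ with $u$ Borel. A
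$U$-valued Borel function of $(t,h)$ is called a \emph{policy}. Unless stated
otherwise, ``a.e.'' refers to $\mathrm dt\otimes\QQ$.

A policy $\gamma$ is \emph{run from time $s$} by feeding it only the arrivals
after $s$. Let $\|\gamma\|_{s,p}$ be the $L^p((s,T]\times\Omega)$ norm of the
resulting process. The continuation of $u$ after $h$ is
$u[h](t,h')=u(t,h\cup h')$. Conditioning on the first arrival after $s$ gives
\begin{equation}\label{eq:shift}
\sup_{t\ge s}\|\gamma\|_{t,p}^p+\sum_k\int_s^T\|\gamma[(t,k)]\|_{t,p}^p\dd t
\le C\|\gamma\|_{s,p}^p.
\end{equation}
The same bound holds for differences of policies.

Fix $\bu\in\Uad$, with solution $(\bar X,\bar M,\bmu)$. The \emph{frozen
system} consists of the first two equations of \eqref{eq:sys} with $\mu_t$
replaced by $\bmu_t$. It satisfies the same moment and stability estimates. An
omitted measure argument always means $\bmu_t$.

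The unnormalized filter of the frozen system under $u$ is defined by
$\ip{\pi_t^u}{\psi}=\EE[M_{t-}\psi(X_{t-})\mid h_t]$. We use the version
$\pi^u_{t,h}$ obtained by fixing the history $h$ in \eqref{eq:prod} and in the
control, and integrating over the state noises. Write $\pi=\pi^{\bu}$, and call
$(t,h)$ \emph{visible} if $\pi_{t,h}\ne0$. The empty history is visible, since
$\ip{\pi_{t,\emptyset}}1\ge1$. Define
\begin{equation}\label{eq:dist}
\sd(u)=\EE^{\PP^{\bu}}\!\int_0^T(1+|\bar X_t|)^5\ind_{\{u_t\ne\bu_t\}}\dd t
=\EE\int_0^T\ip{\pi_t}{(1+|\cdot|)^5}\ind_{\{u_t\ne\bu_t\}}\dd t.
\end{equation}
A \emph{completion} of $\bu$ is a control $\hu\in\Uad$ with $\sd(\hu)=0$.

\begin{lemma}\label{lem:comp}
Every completion $\hu$ has likelihood $\bar M$, marginal flow $\bmu$, filter
$\pi$ and cost $J(\bu)$. Its state $\hat X$ equals $\bar X$ up to
$\tau_*=\inf\{t:\bar M_t=0\}$.
\end{lemma}

\begin{proof}
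The two controls agree a.e.\ before $\tau_*$, so their frozen solutions agree on
$[0,\tau_*\wedge T]$. Both likelihoods vanish from $\tau_*$ on. Hence the frozen
solution for $\hu$ has weighted marginal $\bmu$, and it solves \eqref{eq:sys}.
The assertions follow by uniqueness.
\end{proof}

\subsection{Continuation costs and a comparison formula}

For $\psi\in C^r(\R^d)$ put
\[
\|\psi\|_{(q)}=\sup_y\frac{\sum_{l\le r}|D^l\psi(y)|}{(1+|y|)^q},\qquad
\omega_{K,\varepsilon}(\psi)=
\sup_{\substack{|y|,|y'|\le K\\|y-y'|\le\varepsilon}}
\sum_{l\le r}|D^l\psi(y)-D^l\psi(y')|.
\]
Let $\mathcal T$ be the closure of $C_c^\infty$ under $\|\cdot\|_{(3)}$, with
dual norm $\|\cdot\|_*$. It is separable and contains every $\psi$ with
$\|\psi\|_{(2)}<\infty$. The kernels $\varphi_\mu$ grow at most quadratically in
$y$. By Assumption~\ref{ass:reg}(iii), they are therefore uniformly continuous
in the norm $\|\cdot\|_{(3)}$ on each set $\{|x|+m_4(\mu)+|u|\le K\}$.

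Multipliers will be elements of $\GG=L^2(0,T;\mathcal T)$. A bounded family in
$\GG$ is \emph{equicontinuous} if, for each $K$,
$\int_0^T\omega_{K,\varepsilon}(g_t)^2\dd t\to0$ uniformly over the family as
$\varepsilon\downarrow0$. A single element has this property by dominated
convergence.

Set $g^T(y)=\EE[\bar M_T\Phi_\mu(\bar X_T;y)]$ and $\Psi=\Phi+g^T$. Let $(X,M)$
be the frozen solution started from $(x,1)$ at time $s$, with $\gamma$ run from
$s$. For $g\in\GG$ define
\[
C_s^g(x;\gamma)=\EE\Big[M_T\Psi(X_T)+\int_s^TM_t\{f(t,X_t,\gamma_t)+g_t(X_t)\}\dd t\Big],
\qquad L^g(u)=C_0^g(x_0;u).
\]
By Lemma~\ref{lem:comp}, $L^g(\hu)=L^g(\bu)$ for every completion.

\begin{lemma}\label{lem:reg}
\begin{enumerate}
\item[(i)] With $C_\gamma=C(1+\|\gamma\|_{s,8})^3$,
\[
\|C_s^g(\cdot;\gamma)\|_{(3)}\le C_\gamma(1+\|g\|_\GG),\qquad
\|(C_s^g-C_s^{g'})(\cdot;\gamma)\|_{(3)}\le C_\gamma\int_s^T\|g_t-g_t'\|_{(3)}\dd t.
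\]
\item[(ii)] For $l\le r$, $D^lC_s^g(x;\gamma)$ is uniformly continuous on
$\{|x|+\|\gamma\|_{s,8}\le K\}$ for the distance
$|x-x'|+\|\gamma-\gamma'\|_{s,2}$. This holds uniformly in $s$ and in $g$ from
an equicontinuous family.
\end{enumerate}
\end{lemma}

\begin{proof}
The formal derivatives $\partial_x^lZ$, $1\le l\le r$, solve linear equations
with bounded coefficients. For $l=2$ there is also a source quadratic in
$\partial_xZ$. The Burkholder--Davis--Gundy--Kunita inequality and Gronwall's
lemma bound these processes in every $\Sp^p$, uniformly in $(s,x,\gamma)$. They
also give $\|X\|_{\Sp^8}\le C(1+|x|+\|\gamma\|_{s,8})$.

Take times $s_i$ and two sequences in the sets of (ii) whose distance tends to
zero. Then $Z_i-Z_i'\to0$ in $\Sp^2$, and the states and controls are tight
under $\mathrm dt\otimes\QQ$. By Assumption~\ref{ass:reg}(iii), the coefficients
of the two linear equations differ by bounded terms that tend to zero in
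measure. Gronwall's lemma gives $\partial_x^lZ_i-\partial_x^lZ_i'\to0$ in every
$\Sp^p$. Applied to difference quotients, the same argument shows that
$\partial_x^lZ$ are true derivatives in $\Sp^p$.

We may thus differentiate under the expectation. Each resulting term is a
derivative of $f$, $g_t$ or $\Psi$ of order at most $l$, times a product of $M$
and derivatives of $Z$. H\"older's inequality gives (i). For (ii), consider the
set where the states and controls are bounded by $K'$ and $\varepsilon$-close.
On it, the first factors differ by at most a fixed modulus of $\varepsilon$ or
by $\omega_{K',\varepsilon}(g_t)$. Its complement has small measure when $K'$
and $i$ are large. That part is controlled by the Cauchy--Schwarz inequality and
the moment bounds above.
\end{proof}

For $r=2$, define the killed generator
\[
\cA_t^w\psi=b\cdot D\psi+\tfrac12\operatorname{tr}(\sigma\sigma^\top D^2\psi)
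+\int_E[\psi(x+\eta)-\psi(x)-\eta\cdot D\psi(x)]\dd\nu-\Lambda\psi,
\]
with coefficients at $(t,x,w)$, and put $U_t(w')=U$. For $r=1$, omit the two
middle terms and put
\[
U_t(w')=\{w\in U:\ \sigma(t,\cdot,w)=\sigma(t,\cdot,w'),\
\eta(t,\cdot,w)=\eta(t,\cdot,w')\}.
\]
In particular, $U_t(w')=U$ under the condition
\begin{equation}\tag{N}\label{eq:N}
r=2,\quad\text{or}\quad\sigma\text{ and }\eta\text{ do not depend on }u.
\end{equation}
For a deterministic control $w=(w_t)$, let
$S_{s,t}^w\psi(x)=\EE[e^{-\int_s^t\Lambda}\psi(X_t)]$, where $X$ is the frozen
state started from $x$ at time $s$.

\begin{lemma}\label{lem:FK}
Let $w,w'$ be deterministic controls in every $L^p(s,T)$, with
$w_t\in U_t(w_t')$. Let $q\ge0$, suppose that
$c_0=\|\psi\|_{(q)}+\int_s^T\|F_t\|_{(q)}\dd t$ is finite, and set
$v_t=S_{t,T}^{w'}\psi+\int_t^TS_{t,\tau}^{w'}F_\tau\dd\tau$. Then
$\|v_t\|_{(q)}\le Cc_0$, where $C$ depends on $w'$ only through its $L^p$ norms,
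and
\begin{equation}\label{eq:FK}
S_{s,T}^w\psi-v_s=\int_s^TS_{s,t}^w\big[(\cA_t^{w_t}-\cA_t^{w_t'})v_t-F_t\big]\dd t.
\end{equation}
\end{lemma}

\begin{proof}
The proof of Lemma~\ref{lem:reg} gives the bound. The flow and its derivatives
depend continuously on the starting time, so it also shows that $D^lv_t(x)$ is
jointly continuous in $(t,x)$ for $l\le r$.

Let $r=2$. For a partition $(t_i)$ of $[s,T]$, the left side of \eqref{eq:FK}
telescopes to
\[
\sum_iS_{s,t_i}^w\Big[(S^w_{t_i,t_{i+1}}-S^{w'}_{t_i,t_{i+1}})v_{t_{i+1}}
-\int_{t_i}^{t_{i+1}}S_{t_i,t}^{w'}F_t\dd t\Big].
\]
By It\^o's formula for the fixed function $v_{t_{i+1}}$, this equals
\[
\sum_i\int_{t_i}^{t_{i+1}}\Big[S_{s,t}^w\cA_t^{w_t}v_{t_{i+1}}
-S_{s,t_i}^wS_{t_i,t}^{w'}\big(\cA_t^{w_t'}v_{t_{i+1}}+F_t\big)\Big]\dd t.
\]
Fix $t$ and let the mesh tend to zero. The kernels
$S_{s,t_i}^wS_{t_i,t}^{w'}(x,\cdot)$ converge weakly to $S_{s,t}^w(x,\cdot)$ with
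bounded moments. The generator terms converge locally uniformly and are bounded
by $C(1+|x|+|w_t|+|w_t'|)^{q+2}$. Dominated convergence gives \eqref{eq:FK}.

For $r=1$, mollify $b,\sigma,\eta,\Lambda,F,\psi$ in $x$ and apply the case just
proved. The mollified noise coefficients still agree at $w_t$ and $w_t'$, so the
two middle terms of the generator cancel in \eqref{eq:FK}. As the mollification
is removed, the flows and their first derivatives converge by the argument of
Lemma~\ref{lem:reg}. Hence $v$ and $Dv$ converge locally uniformly, with a
uniform polynomial bound, and \eqref{eq:FK} passes to the limit.
\end{proof}

For a policy $u$, define the continuation costs without and with an arrival at
time $t$:
\[
V_t^u=C_t^g(\cdot\,;u[h_t]),\qquad V_t^{u,k}=C_t^g(\cdot\,;u[h_t\cup(t,k)]).
\]
For $\psi^\bullet=(\psi^1,\dots,\psi^n)$ put
\[
\sH_t(\psi;w,\psi^\bullet)=\cA_t^w\psi+f(t,\cdot,w)+\sum_k\lambda_k(t,\cdot,w)\psi^k.
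\]
This function is continuous in $x$, and Taylor's formula gives
\begin{equation}\label{eq:Hbd}
|\sH_t(\psi;w,\psi^\bullet)(x)|\le C_K(1+|x|)^5
\quad\text{if}\quad|w|,\ \|\psi\|_{(3)},\ \|\psi^k\|_{(3)}\le K.
\end{equation}

\begin{proposition}\label{prop:cmp}
Let $u,u'\in\Uad$ agree at all levels below $j$, and let $u_t\in U_t(u_t')$ at
level $j$. Then
\begin{equation}\label{eq:cmp}
L^g(u)-L^g(u')=\EE\int_0^T\ind_{\{|h_t|=j\}}
\big\langle\pi_t^u,\ \sH_t(V_t^{u'};u_t,V_t^{u,\bullet})
-\sH_t(V_t^{u'};u_t',V_t^{u',\bullet})\big\rangle\dd t.
\end{equation}
The same formula holds for any horizon $T'\le T$, with zero running cost and a
terminal cost in $\mathcal T$.
\end{proposition}

\begin{proof}
Fix a history $h$ of level $j$ with last arrival time $s$, where $s=0$ if
$j=0$. For almost every $h$, the policies $u[h]$ and $u'[h]$ have finite moments
of all orders. Put $w=u(\cdot,h)$ and $w'=u'(\cdot,h)$. Under $\QQ$, the first
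arrival after $t$ has density $ce^{-nc(\tau-t)}$ in each channel. Conditioning
on it and using \eqref{eq:prod}, we obtain along $h$
\[
V_t^{u'}=S_{t,T}^{w'}\Psi+\int_t^TS_{t,\tau}^{w'}F_\tau'\dd\tau,\qquad
F_\tau'=f(\tau,\cdot,w_\tau')+g_\tau+\sum_k\lambda_k(\tau,\cdot,w_\tau')V_\tau^{u',k}.
\]
The same holds for $u$, with a function $F$. By \eqref{eq:shift} and
Lemma~\ref{lem:reg}, $\|F_\tau\|_{(3)}$ and $\|F'_\tau\|_{(3)}$ are integrable.
Lemma~\ref{lem:FK} therefore gives
\[
C_s^g(\cdot;u[h])-C_s^g(\cdot;u'[h])
=\int_s^TS_{s,t}^w\big[(\cA_t^{w_t}-\cA_t^{w_t'})V_t^{u'}+F_t-F_t'\big]\dd t.
\]
The bracket is the difference of Hamiltonians in \eqref{eq:cmp}.

The two frozen solutions agree up to and including time $s$. Let $\varrho_h$ be
the measure $\psi\mapsto\EE[M_s\psi(X_s)]$, computed with the history fixed at
$h$. Then $\varrho_hS_{s,t}^w=e^{-nc(t-s)}\pi_{t,h}^u$, and $e^{-nc(t-s)}$ is the
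$\QQ$-probability of no arrival in $(s,t)$. Integrating against $\varrho_h$, and
then over the first $j$ arrivals, gives \eqref{eq:cmp}. Fubini's theorem applies
because all bounds are polynomial in the controls and their conditional moments.
The proof of the last assertion is identical.
\end{proof}

\section{First-order variations}\label{sec:var}

\subsection{Adjoint equations and law multipliers}

Let $\hu$ be a completion and let $g\in\GG$. With the Hamiltonian of \citet{XY},
\[
H=af+P\cdot b+\operatorname{tr}(Q^\top\sigma)+\int_ER\cdot\eta\dd\nu
+a\sum_k\ell_k(\lambda_k-c),
\]
consider the linear backward equations
\begin{equation}\label{eq:adj}
\begin{aligned}
\mathrm dp_t&=-[H_a+g_t(\hat X_t)]\dd t+q_t\dd W_t
+\int_Eq'_t(\zeta)\widetilde N(\mathrm d\zeta,\mathrm dt)+\sum_k\ell_{k,t}\dd\widetilde Y_k(t),\\
\mathrm dP_t&=-[H_x+\bar M_tDg_t(\hat X_t)]\dd t+Q_t\dd W_t
+\int_ER_t(\zeta)\widetilde N(\mathrm d\zeta,\mathrm dt)+\sum_k\Pi_{k,t}\dd\widetilde Y_k(t),
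\end{aligned}
\end{equation}
with $p_T=\Psi(\hat X_T)$ and $P_T=\bar M_TD\Psi(\hat X_T)$. Derivatives of $H$
are evaluated at $(x,a,\mu,u)=(\hat X_{t-},\bar M_{t-},\bmu_t,\hu_t)$. The driver
is uniformly Lipschitz and the data are square integrable, so there is a unique
square-integrable solution \citep{TL}. Define
\[
(\cG^{\hu}g)_t(y)=\EE[H_\mu(t;y)].
\]
The adjoint system of \citet{XY} for the control $\hu$ is \eqref{eq:adj}
together with $g=\cG^{\hu}g$. We use the equivalent norms
$\|g\|_\vartheta^2=\int_0^Te^{\vartheta t}\|g_t\|_{(3)}^2\dd t$ on $\GG$.

\begin{proposition}\label{prop:mult}
For large $\vartheta$, $\cG^{\hu}$ is a $\frac14$-contraction of
$(\GG,\|\cdot\|_\vartheta)$. It has a unique fixed point $g^{\hu}$. If $U$ is
bounded, $\vartheta$ can be chosen independently of $\hu$, and the family
$\{g^{\hu}\}$ is equicontinuous.
\end{proposition}

\begin{proof}
Let $\mathfrak a_t^2=\EE[|P_t|^2+|Q_t|^2+\|R_t\|_{L^2(\nu)}^2+|\ell_t|^2]$. The
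Cauchy--Schwarz inequality gives
$\|(\cG^{\hu}g)_t\|_{(3)}\le C(1+\EE|\hu_t|^2+\mathfrak a_t)$, so $\cG^{\hu}$
maps $\GG$ into itself. For $g,g'\in\GG$, let $\mathfrak b_t$ be the quantity
$\mathfrak a_t$ for the difference of the two solutions. Then
$\|(\cG^{\hu}g-\cG^{\hu}g')_t\|_{(3)}\le C\mathfrak b_t$. Apply It\^o's formula
to $e^{\vartheta t}$ times the squared difference of the pairs $(p,P)$. For
large $\vartheta$, Young's inequality yields
\[
\int_0^Te^{\vartheta t}\mathfrak b_t^2\dd t
\le\frac C\vartheta\sup_t\EE(1+|\hat X_t|)^6\,\|g-g'\|_\vartheta^2.
\]
This proves the contraction property.

If $U$ is bounded, the moments of $\hat X$ are bounded uniformly in $\hu$. Hence
so are $\vartheta$, $\|g^{\hu}\|_\GG$ and $\int_0^T\mathfrak a_t^2\dd t$ at the
fixed point. Finally,
\[
\omega_{K,\varepsilon}(g_t^{\hu})\le C(1+\mathfrak a_t)\sum_\varphi
\big(\EE\,\omega_{K,\varepsilon}(\varphi_\mu(t,\hat X_t,\hu_t;\cdot))^2\big)^{1/2}.
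\]
By Assumption~\ref{ass:reg} and the moment bounds, the sum tends to zero with
$\varepsilon$, uniformly in $(t,\hu)$.
\end{proof}

\subsection{A uniform cost expansion}

Let $\tilde Z^u$ be the frozen solution under $u$, with weighted marginal
$\tilde\mu^u$. Put
\[
\delta(u)=\sup_{t\le T}\|\tilde\mu_t^u-\bmu_t\|_*.
\]
In the next theorem the completion may vary with the competitor. This is needed
for the converse in Section~\ref{sec:smp}.

\begin{theorem}\label{thm:tan}
Let $u_i\in\Uad$ and completions $\hu_i$ be bounded in every $L^p$, and let
$u_i-\hu_i\to0$ in measure. Let $(g_i)\subset\GG$ be equicontinuous. Then
\begin{equation}\label{eq:tan}
J(u_i)-J(\bu)=L^{g_i}(u_i)-L^{g_i}(\bu)
+\int_0^T\ip{\mu_t^{u_i}-\bmu_t}{(\cG^{\hu_i}g_i-g_i)_t}\dd t+o(\delta(u_i)).
\end{equation}
\end{theorem}

\begin{proof}
We drop the index $i$. Write $Z$ for the solution of \eqref{eq:sys} under $u$,
and set $\hat Z=(\hat X,\bar M)$, $\xi=Z-\tilde Z$, $\fm=\mu^u-\bmu$ and
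$\delta=\delta(u)$. Since $u-\hu\to0$ in every $L^p$, stability gives
$Z-\hat Z\to0$ and $\tilde Z-\hat Z\to0$ in every $\Sp^p$. By \eqref{eq:stab}
and the bounded fourth moments, also $\sup_tW_2(\mu_t^u,\bmu_t)\to0$.

The processes $Z$ and $\tilde Z$ use the same control. Replacing $\bmu_t$ by
$\mu_t^u$ changes each dynamic coefficient by at most $C\|\fm_t\|_*$. The mean
value theorem applied to $a\psi(x)$ gives
$\|\mu_t^u-\tilde\mu_t^u\|_*\le C\|\xi_t\|_{L^2}$. Hence
\[
\EE\sup_{s\le t}|\xi_s|^p\le C_p\int_0^t\|\fm_s\|_*^p\dd s,\qquad
\|\fm_t\|_*\le\delta+C\|\xi_t\|_{L^2}.
\]
Gronwall's lemma yields
\begin{equation}\label{eq:size}
\sup_t\|\fm_t\|_*+\|\xi\|_{\Sp^p}\le C_p\delta.
\end{equation}

Let $\varphi$ be a coefficient of the equation for $Z$, or one of the functions
$af$ and $a\Phi$. A hat denotes evaluation at $(\hat Z,\bmu,\hu)$. Then
\begin{equation}\label{eq:lin}
\varphi(Z,\mu^u,u)-\varphi(\tilde Z,\bmu,u)
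=\hat\varphi_z\xi+\ip{\fm}{\hat\varphi_\mu}+\epsilon_\varphi,
\end{equation}
where
\[
|\epsilon_\varphi|\le|\xi|\int_0^1|\varphi_z(\tilde Z+\theta\xi,\mu^u,u)-\hat\varphi_z|\dd\theta
+\|\fm\|_*\int_0^1\|\varphi_\mu(\tilde Z,\bmu+\theta\fm,u)-\hat\varphi_\mu\|_{(3)}\dd\theta.
\]
Both integrands are bounded in every $L^p$. They tend to zero in measure by
tightness and Assumption~\ref{ass:reg}(iii), and hence in $L^4$. With
\eqref{eq:size}, this gives $\|\epsilon_\varphi\|_{L^2}=o(\delta)$.

Formula \eqref{eq:lin} also holds for $\varphi=ag^T(x)$ and $\varphi=ag_t(x)$,
with $\|\epsilon_\varphi\|_{L^1}=o(\delta)$. To see this for $ag_t$, consider the
event that the paths $Z,\tilde Z,\hat Z$ are bounded by $K$ and
$\varepsilon$-close. On it,
$|\epsilon_\varphi|\le C_K|\xi|(\omega_{K,\varepsilon}(g_t)+\varepsilon\|g_t\|_{(3)})$.
Off it, $|\epsilon_\varphi|/|\xi|$ is at most $\|g_t\|_{(3)}$ times a cubic
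polynomial in the states. Let $i\to\infty$, then $\varepsilon\downarrow0$, then
$K\to\infty$. The case $ag^T$ is the same.

Let $\mathcal J=J(u)+\int_0^T\ip{\mu_t^u}{g_t}\dd t+\ip{\mu_T^u}{g^T}$. Applying
\eqref{eq:lin} to the costs gives
\[
\mathcal J-L^g(u)=\mathcal D+\ip{\fm_T}{g^T}
+\int_0^T\ip{\fm_t}{\EE[\bar M_t\hat f_\mu]}\dd t+o(\delta),
\]
where
\[
\mathcal D=\EE\Big[(P_T,p_T)\cdot\xi_T
+\int_0^T\partial_z\{a(f+g_t)\}(\hat Z_t,\hu_t)\cdot\xi_t\dd t\Big].
\]
Now apply It\^o's product formula to $(P,p)\cdot\xi$, using \eqref{eq:lin} for
the coefficients of $\xi$. Both factors belong to $\Sp^2$ and have
square-integrable martingale parts, so the local martingales have mean zero. By
\eqref{eq:adj}, the terms linear in $\xi$ cancel against the integral in
$\mathcal D$. The adjoint processes are bounded in $L^2$, so the remainders
contribute $o(\delta)$. Therefore
\[
\mathcal D=\int_0^T\ip{\fm_t}{\EE[H_\mu-\bar M_t\hat f_\mu]}\dd t+o(\delta).
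\]
It follows that
$\mathcal J-L^g(u)=\ip{\fm_T}{g^T}+\int_0^T\ip{\fm_t}{(\cG^{\hu}g)_t}\dd t+o(\delta)$.
Since $L^g(\bu)=J(\bu)+\int_0^T\ip{\bmu_t}{g_t}\dd t+\ip{\bmu_T}{g^T}$, this is
\eqref{eq:tan}.
\end{proof}

\subsection{Needle variations with a change of continuation}

For a finite positive measure $\varrho$ with a third moment, define the Bellman
value
\[
\cV_t^g(\varrho)=\inf_\gamma\ip{\varrho}{C_t^g(\cdot;\gamma)}\in[-\infty,\infty).
\]
The infimum is over policies with $\|\gamma\|_{t,p}<\infty$ for all $p$. Fix a
sequence $(\gamma^i)$ of bounded policies that is dense in $\Uad$ for
$\|\cdot\|_{0,8}$. A policy run from $t$ can be extended by a constant action to
an element of $\Uad$. By \eqref{eq:shift} and Lemma~\ref{lem:reg}, the infimum
may thus be restricted to $(\gamma^i)$, for every $t$, $g$ and $\varrho$.

Fix a completion $\hu$ and $g\in\GG$, and write $V=V^{\hu}$ and $V^k=V^{\hu,k}$.
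Define the Borel function
\begin{equation}\label{eq:gap}
\Delta_t^{\hu,g}(w)=\ip{\pi_t}{\cA_t^wV_t+f(t,\cdot,w)}
+\sum_k\cV_t^g\big(\lambda_k(t,\cdot,w)\pi_t\big)
-\ip{\pi_t}{\sH_t(V_t;\hu_t,V_t^\bullet)}.
\end{equation}
It is the infimum of $\ip{\pi_t}{\Xi_t^g}$ over $\gamma_1,\dots,\gamma_n$, where
\[
\Xi_t^g=\sH_t\big(V_t;w,C_t^g(\cdot;\gamma_\bullet)\big)-\sH_t(V_t;\hu_t,V_t^\bullet).
\]

A \emph{needle} consists of a Borel set $B$ of pairs $(t,h)$ of one level $j$, a
Borel function $w(t,h)\in U_t(\hu(t,h))$ on $B$, and bounded policies
$\gamma_1,\dots,\gamma_n$. We require the following a.e.\ finite quantities to be
bounded on $B$:
\begin{equation}\label{eq:needle}
|w|,\quad|\hu(t,h)|,\quad\int_0^t|\hu(s,h|_{(0,s)})|^8\dd s,\quad
\|\hu[h]\|_{t,8},\quad\|\hu[h\cup(t,k)]\|_{t,8}.
\end{equation}
For an interval $I$, define $u^I$ as follows. If $(t,h)\in B$ and $t\in I$, then
$u^I(t,h)=w(t,h)$ and $u^I[h\cup(t,k)]=\gamma_k$. Elsewhere $u^I=\hu$.

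\begin{lemma}\label{lem:needle}
\begin{enumerate}
\item[(i)] Let $I$ range over the partition of $[0,T]$ into $N$ equal intervals.
For every needle, as $N\to\infty$,
\begin{equation}\label{eq:sum}
\sum_I[J(u^I)-J(\bu)]=\EE\int_0^T\ind_B\ip{\pi_t}{\Xi_t^g}\dd t
+\sum_I\int_0^T\ip{\mu_t^{u^I}-\bmu_t}{(\cG^{\hu}g-g)_t}\dd t+o(1).
\end{equation}
If $U$ is bounded, then also $\max_I\sd(u^I)=O(1/N)$.
\item[(ii)] Let $\Theta_t(w)$ be a Borel function of $(t,h_t,w)$. Suppose that,
on a set of positive measure, $\Delta_t^{\hu,g}(w)<\Theta_t(w)$ for some
$w\in U_t(\hu_t)$. Then there is a needle such that $B$ has positive measure and
$\ip{\pi_t}{\Xi_t^g}<\Theta_t(w(t,h_t))$ on $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $|u^I|\le|\hu|+C$, and the set $\{u^I\ne\hu\}$ has measure at most
$(1+ncT)T/N$. For bounded $U$, $\ip{\pi_t}{(1+|\cdot|)^5}$ is bounded by
\eqref{eq:prod}. This gives the estimate for $\sd(u^I)$.

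By Proposition~\ref{prop:cmp},
\[
L^g(u^I)-L^g(\bu)=\EE\int_I\ind_B\ip{\pi_t^{u^I}}{\Xi_t^g}\dd t.
\]
On $B$, \eqref{eq:needle} and \eqref{eq:Hbd} give $|\Xi_t^g|\le C(1+|x|)^5$, and
the eighth moments of $\pi_t^{u^I}$ are bounded. The same formula and bounds hold
for any horizon and any terminal cost in the unit ball of $\mathcal T$. Hence
$\delta(u^I)\le C/N$.

Fix $(t,h)\in B$ and let $I$ contain $t$. Along $h$ and before $t$, the controls
$u^I$ and $\hu$ differ by a bounded amount, only on $I$, and only after the last
arrival. Thus $\pi_{t,h}^{u^I}\to\pi_{t,h}^{\hu}$ weakly. Since $\Xi_t^g$ is
continuous in $x$, dominated convergence gives
\[
\sum_I[L^g(u^I)-L^g(\bu)]\longrightarrow\EE\int_0^T\ind_B\ip{\pi_t}{\Xi_t^g}\dd t.
\]
For each $N$, choose the interval for which the remainder in \eqref{eq:tan} is
largest in absolute value. Theorem~\ref{thm:tan}, applied to this sequence, shows
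that all the remainders are uniformly $o(1/N)$. Summing proves \eqref{eq:sum}.

(ii) The set of $(t,h,w)$ with $w\in U_t(\hu(t,h))$ and
$\Delta^{\hu,g}<\Theta$ is Borel. The von Neumann--Aumann selection theorem gives
a Borel selector $w(t,h)$ outside a null set. There are only countably many
choices of the level, of $\gamma_1,\dots,\gamma_n$ from $(\gamma^i)$, and of an
integer bound in \eqref{eq:needle}. One choice gives the strict inequality on a
set of positive measure.
\end{proof}

\section{A stochastic maximum principle and its converse}\label{sec:smp}

For a completion $\hu$, write $\Delta^{\hu}$ for \eqref{eq:gap} with
$g=g^{\hu}$.

\subsection{The necessary condition}

\begin{theorem}\label{thm:nec}
Suppose that Assumptions~\ref{ass:lip}--\ref{ass:reg} hold, that $U$ is closed,
and that $\bu$ minimizes $J$ over $\Uad$. Then, for every completion $\hu$,
almost everywhere,
\begin{equation}\label{eq:MP}
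\Delta_t^{\hu}(w)\ge0\qquad\text{for all }w\in U_t(\hu_t).
\end{equation}
Under \eqref{eq:N}, this inequality holds for all $w\in U$.
\end{theorem}

\begin{proof}
Suppose that \eqref{eq:MP} fails. Lemma~\ref{lem:needle}(ii), with $g=g^{\hu}$
and $\Theta=0$, gives a needle for which the first term on the right of
\eqref{eq:sum} is negative. The second term vanishes because $\cG^{\hu}g=g$.
Hence $J(u^I)<J(\bu)$ for some $I$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:XY}
Suppose that \eqref{eq:MP} holds for $\hu=\bu$, and let $g=g^{\bu}$.
\begin{enumerate}
\item[(i)] $L^g(u)\ge L^g(\bu)$ for every $u\in\Uad$ that agrees with $\bu$ up to
the first arrival.
\item[(ii)] If $U$ is convex and Assumption~2.3 of \citet{XY} holds, then
\eqref{eq:XY} holds a.e.\ after the first arrival. Under \eqref{eq:N}, it holds
a.e.\ on $[0,T]\times\Omega$.
\end{enumerate}
\end{corollary}

\begin{proof}
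For (i), use \eqref{eq:cmp} with $j=0$ and $u'=\bu$. On the empty history
$\pi^u=\pi$, and the integrand is at least $\Delta_t^{\bu}(\bu_t)\ge0$.

For (ii), take $w\in U$ and a set $B$ of level $j$ on which the quantities
\eqref{eq:needle} are bounded. Put $u^\varepsilon=\bu+\varepsilon\ind_B(w-\bu)$.
Theorem~3.8 and Proposition~4.5 of \citet{XY} state that
\[
J(u^\varepsilon)-J(\bu)
=\varepsilon\,\EE\int_0^T\ind_B\widehat H_u\cdot(w-\bu_t)\dd t+o(\varepsilon).
\]
Stability gives $\delta(u^\varepsilon)=O(\varepsilon)$. By
Theorem~\ref{thm:tan}, the left side equals
$L^g(u^\varepsilon)-L^g(\bu)+o(\varepsilon)$. For $j\ge1$, this difference is
nonnegative by (i).

For $j=0$ and under \eqref{eq:N}, \eqref{eq:cmp} writes the difference as
$\EE\int_0^T\ind_B\ip{\pi_t^{u^\varepsilon}}{\Xi_t^\varepsilon}\dd t$, where
$\Xi_t^\varepsilon=\sH_t(V_t;u_t^\varepsilon,V_t^\bullet)-\sH_t(V_t;\bu_t,V_t^\bullet)$.
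The functions $\Xi_t^\varepsilon/\varepsilon$ converge locally uniformly to a
continuous function and are bounded by $C(1+|x|)^5$. Replacing
$\pi^{u^\varepsilon}$ by $\pi$ therefore costs $o(\varepsilon)$, and
$\ip{\pi_t}{\Xi_t^\varepsilon}\ge\Delta_t^{\bu}(u_t^\varepsilon)\ge0$. In both
cases the coefficient of $\varepsilon$ is nonnegative. Varying $B$, and $w$ in a
countable dense set, proves (ii).
\end{proof}

\subsection{Characterization of stationary controls}

We call $\bu$ \emph{stationary} if
\[
\liminf_{i\to\infty}\frac{J(u_i)-J(\bu)}{\sd(u_i)}\ge0
\quad\text{whenever }u_i\in\Uad\text{ and }0<\sd(u_i)\to0.
\]
The competitors $u_i$ are unrestricted on histories that are not visible.

\begin{lemma}\label{lem:dd}
If $U$ is bounded and \eqref{eq:N} holds, then $\delta(u)\le C\sd(u)$ for all
$u\in\Uad$.
\end{lemma}

\begin{proof}
Let $u^{(j)}$ equal $\bu$ at levels below $j$ and $u$ at the other levels. Then
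$u^{(0)}=u$, and $u^{(j)}\to\bu$ in every $L^p$. Apply
Proposition~\ref{prop:cmp} to the pair $(u^{(j+1)},u^{(j)})$, with any horizon
and a terminal cost in the unit ball of $\mathcal T$. At level $j$, the filter of
$u^{(j+1)}$ is $\pi$, and both policies continue in the same way after the next
arrival. By \eqref{eq:Hbd}, the integrand is at most
$C\ip{\pi_t}{(1+|\cdot|)^5}\ind_{\{u_t\ne\bu_t,\,|h_t|=j\}}$ in absolute value.
Sum over $j$.
\end{proof}

\begin{theorem}\label{thm:iff}
Suppose that Assumptions~\ref{ass:lip}--\ref{ass:reg} and \eqref{eq:N} hold, and
that $U$ is bounded. For $\bu\in\Uad$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\bu$ is stationary.
\item[(b)] \eqref{eq:MP} holds a.e.\ for every completion.
\item[(c)] For every completion, \eqref{eq:MP} holds on the empty history for
almost every $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a). Since $\max_I\sd(u^I)=O(1/N)$, the left side of \eqref{eq:sum} has a
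nonnegative lower limit. The proof of Theorem~\ref{thm:nec} then gives (b).
Next, (b) implies (c) because $\QQ(h_t=\emptyset)>0$.

Assume (c), and let $0<\sd(u_i)\to0$. Let $\hu_i$ equal $\bu$ on visible
histories and $u_i$ elsewhere. Then $\hu_i$ is a completion. The weight in
\eqref{eq:dist} is positive on visible histories, so $u_i-\hu_i\to0$ in measure,
and hence in $L^2$. Take $g_i=g^{\hu_i}$. Proposition~\ref{prop:mult},
Theorem~\ref{thm:tan}, Lemma~\ref{lem:dd} and \eqref{eq:cmp} with $j=0$ give
\[
J(u_i)-J(\bu)=\int_0^T\ip{\rho_t^i}{\Xi_t^i}\dd t+o(\sd(u_i)).
\]
Here $\rho_t^i=e^{-nct}\pi_{t,\emptyset}^{u_i}$ and, on the empty history,
\[
\Xi_t^i=\sH_t(V_t^{\hu_i};u_{i,t},V_t^{u_i,\bullet})
-\sH_t(V_t^{\hu_i};\bu_t,V_t^{\hu_i,\bullet}).
\]
Put $\rho_t=e^{-nct}\pi_{t,\emptyset}$. By (c), $\ip{\rho_t}{\Xi_t^i}\ge0$ for
almost every $t$. It remains to prove
\begin{equation}\label{eq:rem}
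\int_0^T|\ip{\rho_t^i-\rho_t}{\Xi_t^i}|\dd t=o(\sd(u_i)).
\end{equation}
Let $A_i=\{t:u_i(t,\emptyset)\ne\bu(t,\emptyset)\}$. Its Lebesgue measure
satisfies $|A_i|\le e^{ncT}\sd(u_i)$.

First consider $t\in A_i$. The functions $\Xi_t^i$ are bounded by
$C(1+|x|)^5$. By Lemma~\ref{lem:reg}(ii), they are equicontinuous on balls,
uniformly in $(i,t)$. Only the jump term needs comment. Write it as
$\int_E\int_0^1(1-\theta)D^2V(x+\theta\eta)[\eta,\eta]\dd\theta\dd\nu$, and let
$|x-x'|\le\varepsilon$. By the $\mathbb L_p$ bounds, the marks with
$|\eta(x)|>K$ or $|\eta(x)-\eta(x')|>\sqrt\varepsilon$ contribute
$O(K^{-1}+\sqrt\varepsilon)$. On the other marks, the modulus of continuity of
$D^2V$ applies. Since $|A_i|\to0$, the states and killing factors defining
$\rho^i$ converge in every $\Sp^p$ to those defining $\rho$. Hence
$\sup_t|\ip{\rho_t^i-\rho_t}{\Xi_t^i}|\to0$, and $A_i$ contributes $o(|A_i|)$ to
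\eqref{eq:rem}.

For $t\notin A_i$, the generator terms cancel, and
$\Xi_t^i=\sum_k\lambda_k(t,\cdot,\bu_t)(V_t^{u_i,k}-V_t^{\hu_i,k})$.
Lemma~\ref{lem:FK}, with horizon $t$, $F=0$ and $q=4$, gives
\[
|\ip{\rho_t^i-\rho_t}{\Xi_t^i}|\le C|A_i|\,\|\Xi_t^i\|_{(4)}.
\]
By \eqref{eq:shift}, $\|(u_i-\hu_i)[(t,k)]\|_{t,2}\to0$ in Lebesgue measure.
Lemma~\ref{lem:reg}(ii) controls $V_t^{u_i,k}-V_t^{\hu_i,k}$ and its derivatives
on balls. The uniform bound in $\|\cdot\|_{(3)}$ controls the norm
$\|\cdot\|_{(4)}$ outside large balls. Thus
$\int_{A_i^c}\|\Xi_t^i\|_{(4)}\dd t\to0$. This proves \eqref{eq:rem}, and (a)
follows.
\end{proof}

\subsection{The nonlinear adjoint equation}

Theorem~\ref{thm:iff} involves one adjoint system for each completion. We now
replace this family by a single equation, under the following structure.

\begin{assumption}\label{ass:prod}
The set $U$ is bounded, and $\lambda_k=\beta_k(t,\mu,u)\,\chi_k(t,x,\mu,u)$ with
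$\beta_k\ge0$ and $\chi_k>0$. Both factors are bounded and have the regularity
required of $\lambda_k$ in Assumptions~\ref{ass:lip}--\ref{ass:reg}.
\end{assumption}

Below, $\beta_k$, $\beta_{k,\mu}$ and $\chi_k$ are evaluated at
$(t,\bmu_t,\bu_t)$. The regret of a completion after an arrival in channel $k$
is
\[
\cR_k^{\hu,g}(t)=\ip{\chi_k\pi_t}{V_t^{\hu,k}}-\cV_t^g(\chi_k\pi_t)\ge0.
\]
Define
\begin{equation}\label{eq:Gstar}
(\cG^*g)_t(y)=(\cG^{\hu}g)_t(y)
-\sum_k\EE\big[\ind_{\{\beta_k=0\}}\,\cR_k^{\hu,g}(t)\,\beta_{k,\mu}(t;y)\big].
\end{equation}
The \emph{nonlinear adjoint equation} is $g=\cG^*g$.

\begin{lemma}\label{lem:indep}
Under Assumption~\ref{ass:prod}, for each $g\in\GG$, neither $\cG^*g$ nor
$\Delta^{\hu,g}$ depends on the completion $\hu$.
\end{lemma}

\begin{proof}
Since $\chi_k>0$, \eqref{eq:prod} shows that $\tau_*$ is the first arrival in a
channel with $\beta_k=0$. In particular, it is determined by $Y$. A likelihood
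restarted at a visible history also vanishes from $\tau_*$ on, for every initial
state $x$. Hence, on visible histories, $V_t$ does not depend on $\hu$, and
neither does $V_t^k$ where $\beta_k>0$. This proves the claim for
$\Delta^{\hu,g}$.

Multiply $p$ by the likelihood restarted at a stopping time $\tau\le T$, and
apply It\^o's formula. The term $\sum_k\ell_k(\lambda_k-c)$ cancels with the
bracket. By the strong Markov property, $p_\tau$ is the continuation cost of
$\hu$ from $(\tau,\hat X_\tau)$, given the arrivals in $(0,\tau]$. For
deterministic $\tau$ this gives $p_{t-}=V_t(\hat X_{t-})$ a.e. The state does not
jump at arrivals, so $\ell_{k,t}=V_t^k(\hat X_{t-})-p_{t-}$ at each arrival in
channel $k$. Both sides are predictable, and $Y_k$ has compensator $ct$.
Therefore
\begin{equation}\label{eq:ell}
\ell_{k,t}=(V_t^k-V_t)(\hat X_{t-})\qquad\text{a.e.}
\end{equation}

Thus $\bar M_{t-}\ell_{k,t}$ is independent of $\hu$ where $\beta_k>0$. Where
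$\beta_k=0$, we have $\lambda_{k,x}=0$ and $\lambda_{k,\mu}=\beta_{k,\mu}\chi_k$.
It follows that the source and the terminal value of the equation for $P$ do not
depend on $\hu$, and that they vanish after $\tau_*$. By uniqueness, $(P,Q,R)$
vanishes after $\tau_*$. The coefficients of this equation do not depend on
$\hu$ before $\tau_*$, so $(P,Q,R)$ is independent of $\hu$. By \eqref{eq:ell},
the only part of $\cG^{\hu}g$ that depends on $\hu$ is
\[
\sum_k\EE\big[\ind_{\{\beta_k=0\}}\ip{\chi_k\pi_t}{V_t^{\hu,k}}\beta_{k,\mu}\big],
\]
and this part cancels in \eqref{eq:Gstar}.
\end{proof}

\begin{theorem}\label{thm:nl}
Suppose that Assumptions~\ref{ass:lip}, \ref{ass:reg} and~\ref{ass:prod} hold,
and let $\bu\in\Uad$.
\begin{enumerate}
\item[(i)] The equation $g=\cG^*g$ has a unique solution $g^*\in\GG$. Let
$\Delta^*$ denote \eqref{eq:gap} with $g=g^*$.
\item[(ii)] For every completion, a.e., $\Delta_t^{\hu}(w)\ge\Delta_t^*(w)$ for
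all $w\in U_t(\bu_t)$. There are completions $\hu_i$ such that
$g^{\hu_i}\to g^*$ in $\GG$, and $\Delta^{\hu_i}\to\Delta^*$ uniformly outside a
null set.
\item[(iii)] If $\bu$ is optimal, then a.e.\ $\Delta_t^*(w)\ge0$ for all
$w\in U_t(\bu_t)$. Under \eqref{eq:N}, $\bu$ is stationary if and only if
$\inf_{w\in U}\Delta_t^*(w)\ge0$ on the empty history for almost every $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $U$ is bounded, each moment of $\pi_t$ is uniformly bounded.
Lemma~\ref{lem:reg}(i) shows that the regrets are bounded and that
\[
|\cR_k^{\hu,g}(t)-\cR_k^{\hu,g'}(t)|\le C\int_t^T\|g_s-g_s'\|_{(3)}\dd s.
\]
Integration over $[t,T]$ is an operator of norm at most $2/\vartheta$ on
$L^2(e^{\vartheta t}\mathrm dt)$. By Proposition~\ref{prop:mult}, $\cG^*$ is
therefore a $\frac12$-contraction of $\GG$ for large $\vartheta$.

(ii) Suppose that $\beta_k(t,\bmu_t,\bu_t)=0$, and let $\mu\in\mathcal P_2$. The
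function $\theta\mapsto\beta_k(t,\bmu_t+\theta(\mu-\bmu_t),\bu_t)$ is nonnegative
on $[0,1]$ and vanishes at $0$. If $\mu$ has a fourth moment, its right
derivative at $0$ is $\ip{\mu-\bmu_t}{\beta_{k,\mu}}$, which is thus
nonnegative. For every $u\in\Uad$, it follows from \eqref{eq:Gstar} that
\[
\ip{\mu_t^u-\bmu_t}{(\cG^{\hu}g^*-g^*)_t}
=\sum_k\EE\big[\ind_{\{\beta_k=0\}}\cR_k^{\hu,g^*}(t)\ip{\mu_t^u-\bmu_t}{\beta_{k,\mu}}\big]\ge0.
\]
Apply \eqref{eq:sum} to the same needle twice, with $g=g^{\hu}$ and with
$g=g^*$. The left side does not depend on $g$, so
\[
\EE\int_0^T\ind_B\ip{\pi_t}{\Xi_t^{g^{\hu}}}\dd t
\ge\EE\int_0^T\ind_B\ip{\pi_t}{\Xi_t^{g^*}}\dd t
\ge\EE\int_0^T\ind_B\Delta_t^*(w(t,h_t))\dd t.
\]
If $\Delta^{\hu}\ge\Delta^*$ failed, Lemma~\ref{lem:needle}(ii) with
$\Theta=\Delta^*$ would give a needle that violates this inequality. Both
functions vanish on histories that are not visible, so $U_t(\hu_t)$ may be
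replaced by $U_t(\bu_t)$.

Define $\hu_i$ to equal $\bu$ up to $\tau_*$. If the arrival at $\tau_*$ is in
channel $k$, run from $\tau_*$ the first policy among $\gamma^1,\dots,\gamma^i$
that minimizes $\ip{\chi_k\pi_{\tau_*}}{C_{\tau_*}^{g^*}(\cdot;\gamma)}$. This
choice is Borel, so $\hu_i$ is a completion. On $\{\beta_k=0\}$, the regrets
$\cR_k^{\hu_i,g^*}$ decrease boundedly to zero. Hence $\cG^{\hu_i}g^*\to g^*$ in
$\GG$, and the uniform contraction property gives
\[
\|g^{\hu_i}-g^*\|_\vartheta\le\tfrac43\|\cG^{\hu_i}g^*-g^*\|_\vartheta\longrightarrow0.
\]
By Lemmas~\ref{lem:indep} and~\ref{lem:reg}(i),
$|\Delta^{\hu_i}-\Delta^*|\le C\|g^{\hu_i}-g^*\|_\GG$.

(iii) By (ii), \eqref{eq:MP} holds for all completions exactly when it holds for
$\Delta^*$. The same is true on the empty history. Apply
Theorems~\ref{thm:nec} and~\ref{thm:iff}.
\end{proof}

\begin{remark}
If $\beta_{k,\mu}=0$ wherever $\beta_k=0$, the correction in \eqref{eq:Gstar}
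vanishes, and $g^*$ is the multiplier of \citet{XY}. The nonlinearity can appear
only when a change of distribution opens a closed channel to first order.
\end{remark}

\section{An example with self-exciting activation}\label{sec:ex}

\subsection{The model and its nonlinear adjoint}

As in the example of \citet{XY}, the intensity depends on a variance. Here,
however, the variance acts on a channel that is closed under the baseline.
Choose an even, nonnegative $\phi\in C_c^\infty(\R)$ with $\phi(y)=y^2$ for
$|y|\le T$. Put
$\mathcal W(\mu)=\frac12\iint\phi(x-x')\mu(\mathrm dx)\mu(\mathrm dx')$.

Take $d=n=1$, $x_0=0$ and $u=(\alpha,v)\in U=[0,1]^2$. For a fee $k\ge0$ and a
feedback strength $\kappa>0$, let
\[
b=v,\qquad\sigma=\eta=0,\qquad\lambda=\alpha^2+\kappa\mathcal W(\mu),\qquad
f=k\alpha-\mathcal W(\mu),\qquad\Phi=0.
\]
For $c\ge1+\kappa\|\phi\|_\infty$, the hypotheses of \citet{XY} hold. So do ours,
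with $\beta=\lambda$ and $\chi=1$. Since $0\le X_t\le T$, $\mathcal W(\mu_t^u)$
is the variance of $X_t$ under $\PP^u$.

Let $\bu\equiv(0,0)$. Then $J(\bu)=0$ and $\bmu_t=\delta_0$. Only the empty
history is visible, and $\pi_{t,\emptyset}=e^{ct}\delta_0$. On that history,
$V_t=\int_t^Tg_s\dd s$. Moreover, $\mathcal W_\mu(\delta_0;\cdot)=\phi$, so every
multiplier has the form $g_t=-G_t\phi$. By \eqref{eq:ell} and \eqref{eq:Gstar},
the nonlinear adjoint equation reads
\begin{equation}\label{eq:exadj}
G_t=1+\kappa\Gamma_t,\qquad
\Gamma_t=-\cV_t^g(\delta_0)=\sup_\gamma\EE\int_t^TM_s(G_sX_s^2-k\alpha_s)\dd s,
\end{equation}
where $(X_t,M_t)=(0,1)$. For $G\ge0$, the supremum is attained by
$(\alpha,v)=(0,1)$, and
\begin{equation}\label{eq:Gam}
\Gamma_t=\int_t^TG_s(s-t)^2\dd s.
\end{equation}
For $G\le0$ the supremum is zero, so $\cG^*$ is not affine. Termwise integration
shows that \eqref{eq:exadj} is solved by
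\[
\Gamma_t=\sum_{j\ge1}\frac{2^j\kappa^{j-1}(T-t)^{3j}}{(3j)!}.
\]
This determines $g^*$ by uniqueness. Put $k^*=\Gamma_0$.

\subsection{An explicit comparison of thresholds}

\begin{proposition}\label{prop:ex}
In this example, the following statements hold.
\begin{enumerate}
\item[(i)] Every completion of $\bu$ satisfies \eqref{eq:XY}, for every $k\ge0$.
\item[(ii)] The single completion $\hu=\bu$ satisfies \eqref{eq:MP} if and only
if $k\ge T^3/3$.
\item[(iii)] The condition $\Delta^*\ge0$ holds if and only if $k\ge k^*$. This
is also equivalent to optimality of $\bu$ over all of $\Uad$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Where $\bar M>0$, the state is zero, and $\phi'(0)=0$. The equation for $P$
has zero data, so $P=0$. Thus $H_u=(k\bar M_{t-},0)$, and \eqref{eq:XY} holds.

(ii) For $g=-G\phi$ with $G\ge0$, formula \eqref{eq:gap} on the empty history
becomes
\begin{equation}\label{eq:exgap}
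\Delta_t(\alpha,v)=e^{ct}(k\alpha-\Gamma_t\alpha^2),
\end{equation}
with $\Gamma$ given by \eqref{eq:Gam}. For $\hu=\bu$ we have $V^1=V$, so
$\ell=0$, $G\equiv1$ and $\Gamma_t=(T-t)^3/3$. This proves (ii).

(iii) Now let $(G,\Gamma)$ solve \eqref{eq:exadj}. The first equivalence follows
from \eqref{eq:exgap}, since $\Gamma$ is continuous and decreasing. By
Theorem~\ref{thm:nl}, $\bu$ is not optimal when $k<k^*$.

Let $k\ge k^*$ and $u\in\Uad$. Let $\tau$ be the first arrival, and put
$s_t=\PP^u(\tau>t)$, $y_t=\mathcal W(\mu_t^u)$ and $\alpha_t^0=\alpha(t,\emptyset)$.
Under $\PP^u$, the density of $\tau$ is
\[
s_t\big((\alpha_t^0)^2+\kappa y_t\big)\le s_t\alpha_t^0+\kappa y_t.
\]
The state differs from its deterministic no-arrival trajectory by at most
$(t-\tau)^+$. Hence
\[
y_t\le\int_0^t(t-\theta)^2(s_\theta\alpha_\theta^0+\kappa y_\theta)\dd\theta.
\]
Multiply by $G_t$, integrate, and use \eqref{eq:Gam}. This gives
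\[
\int_0^T(1+\kappa\Gamma_t)y_t\dd t\le\int_0^T\Gamma_t(s_t\alpha_t^0+\kappa y_t)\dd t.
\]
The terms containing $\kappa$ cancel. Consequently,
\[
J(u)\ge\int_0^T(ks_t\alpha_t^0-y_t)\dd t
\ge\int_0^T(k-\Gamma_t)s_t\alpha_t^0\dd t\ge0=J(\bu).\qedhere
\]
\end{proof}

The threshold $T^3/3$ in (ii) is only the first term of the series for $k^*$,
which grows exponentially in $T$. The example also shows that frozen optimality
cannot in general be extended to the period before the first arrival. For
$g=g^{\bu}$ or $g=g^*$, the constant policy $(0,1)$ has frozen cost
$-\int_0^TG_tt^2\dd t<0=L^g(\bu)$, even when $\bu$ is optimal.

\section{Conclusion}

We have proved a minimum condition over actions and continuation policies, for
closed control sets and bounded intensities that may vanish. For bounded control
sets and under \eqref{eq:N}, the family of these conditions over all completions
characterizes first-order stationarity. For bounded control sets and intensities
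of product form, its lower envelope is determined by one nonlinear adjoint
equation.

Some restrictions remain. If $r=1$ and the state noise is controlled, the new
condition supplements \eqref{eq:XY} before the first arrival and does not
replace it. Without the product form, we have not reduced the family of
multipliers to one. Finally, the converse concerns stationarity; global
optimality is proved only in the example.

\begin{thebibliography}{99}

\bibitem[arXiv:2612.33013(2026)]{RF}
arXiv:2612.33013 (2026). New general maximum principles for optimal control of
stochastic differential equations with random jumps: a random field approach.
Preprint.

\bibitem[arXiv:2612.43373(2027)]{RX}
arXiv:2612.43373 (2027). The relaxed stochastic maximum principle for partially
observed mean-field systems with regime switching. Preprint.

\bibitem[Bayer et~al.(2026)]{Bayer}
C.~Bayer, S.~Ben Naamia, E.~von Schwerin and R.~Tempone (2026). A Pontryagin
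maximum principle on the belief space for continuous-time optimal control with
discrete observations. arXiv:2512.24916.

\bibitem[Bensoussan(1983)]{Ben}
A.~Bensoussan (1983). Maximum principle and dynamic programming approaches of
the optimal control of partially observed diffusions. \emph{Stochastics} 9,
169--222.

\bibitem[Buckdahn et~al.(2016)]{BLM}
R.~Buckdahn, J.~Li and J.~Ma (2016). A stochastic maximum principle for general
mean-field systems. \emph{Appl. Math. Optim.} 74, 507--534.

\bibitem[Dempster and Ye(1990)]{DY}
M.~A.~H.~Dempster and J.~J.~Ye (1990). A maximum principle for control of
piecewise deterministic Markov processes. In \emph{Approximation, Optimization
and Computing: Theory and Applications}. North-Holland.

\bibitem[Ekeland(1974)]{Eke}
I.~Ekeland (1974). On the variational principle. \emph{J. Math. Anal. Appl.} 47,
324--353.

\bibitem[H\"ofer and Soner(2024)]{HS}
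F.~H\"ofer and H.~M.~Soner (2024). Optimal control and potential games in the
mean field. arXiv:2408.00733.

\bibitem[Kreps and Wilson(1982)]{KW}
D.~M.~Kreps and R.~Wilson (1982). Sequential equilibria. \emph{Econometrica} 50,
863--894.

\bibitem[Peng(1990)]{Peng}
S.~Peng (1990). A general stochastic maximum principle for optimal control
problems. \emph{SIAM J. Control Optim.} 28, 966--979.

\bibitem[Spille and Stannat(2026)]{SS}
J.~B.~Spille and W.~Stannat (2026). Peng's maximum principle for McKean--Vlasov
stochastic differential equations with common noise. arXiv:2606.06193.

\bibitem[Tang and Li(1994)]{TL}
S.~Tang and X.~Li (1994). Necessary conditions for optimal control of stochastic
systems with random jumps. \emph{SIAM J. Control Optim.} 32, 1447--1475.

\bibitem[Xiong and Yang(2026a)]{XY0}
J.~Xiong and Y.~Yang (2026a). A stochastic maximum principle for partially
observed jump-diffusion systems with state-dependent counting-process
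observations. arXiv:2606.10844.

\bibitem[Xiong and Yang(2026b)]{XY}
J.~Xiong and Y.~Yang (2026b). Partially observed McKean--Vlasov control with
vanishing observation intensities. arXiv:2610.29133.

\end{thebibliography}
\end{document}
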